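# The Price of Early Recovery in Rateless Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*— A rateless code has overhead $\epsilon$ if almost all of its $k$ inputs can be recovered from $(1+\epsilon)k$ outputs. We ask what fraction of the inputs such a code can deliver from only $rk$ outputs, where $r<1$ is fixed, $k\to\infty$, and then $\epsilon\to0$.

We show that *(a)* for LT codes with the iterative decoder, the best fraction is asymptotic to $\frac{r}{1-r}\,\epsilon\log^2(1/\epsilon)/\pi^2$, *(b)* the same decoder recovers a fraction of order $\sqrt\epsilon$ if the encoder distinguishes two classes of inputs, and *(c)* no code with independent, identically generated outputs, linear or not, determines a fraction of larger order than $\sqrt\epsilon$. For LT codes we also find the tradeoff when $r$ approaches 1 as $\epsilon\to0$.

## I. INTRODUCTION

Rateless codes [1, 2] let one stream of coded symbols serve receivers with very different channels. A receiver that collects slightly more symbols than there are inputs can decode. A receiver with a deadline may have to work with fewer.

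Sanghavi [3] studied the second receiver. He bounded the fraction of inputs it can recover, and designed degree distributions that meet or approach the bound. He also observed that the capacity achieving soliton distribution is fragile: it yields essentially nothing until the number of outputs reaches the number of inputs. In this paper we ask *how much of this fragility a small overhead can remove*.

Two elementary bounds frame the question. Spending the overhead $\epsilon$ on uncoded symbols gives early recovery of order $\epsilon$. Integrating the decoding condition shows that an LT code cannot exceed order $\sqrt\epsilon$. Neither is the right order for LT codes, but the second turns out to be the right order for rateless codes in general. Table I summarizes our results.

| Codes | Decoder | Best fraction recovered from $rk$ outputs |
|---|---|---|
| LT (Theorem 1) | iterative | $(1+o(1))\,\dfrac{r}{1-r}\,\dfrac{\epsilon\log^2(1/\epsilon)}{\pi^2}$ |
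| LT with two input classes (Theorem 2) | iterative | at least $0.47\,r\sqrt{\dfrac{\epsilon}{1-r}}$ |
| Any code with i.i.d. outputs (Theorem 3) | optimal | at most $\dfrac{r}{1-r}\left(\sqrt{2\epsilon}+\epsilon\right)$ |

Table I. **Early recovery at overhead $\epsilon$.** Here $r\in(0,1)$ is fixed, $k\to\infty$, and $\epsilon$ is small. An input counts as recovered if the received symbols determine it whatever the data may be.

The closest earlier work is by Li and Soljanin [5], who extend the linear program of [3] to several receivers and solve it numerically. Numerical designs for intermediate performance also appear in [6]. The fraction of degree-one outputs is known to vanish as capacity is approached [7], and we find the slowest rate at which it can do so. The integration argument above also underlies the bounds on mean recovery time in [8, 9], which concern codes with uniformly chosen supports.

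Beyond LT codes, Roozbehani and Polyanskiy [10] prove two-point converses for systematic block codes, and Ahmed and Wagner [11] study erasure multiple descriptions with no excess rate. Input classes have been used for unequal protection [12] and, in large numbers, for spatial coupling [13]. To our knowledge, neither order of growth in Table I was known.

Section II reviews the codes and Section III states the problem. Section IV contains the results and proofs, and Section V discusses them.

## II. BACKGROUND: LT CODES

**Encoding:** Each output is the XOR of $d$ uniformly chosen inputs, where $d$ is drawn from a distribution $P$ with generating function $\mathcal P(t)=\sum_{d\ge1}P(d)t^d$.

**Decoding:** The iterative decoder repeatedly looks for an output with exactly one unknown input, and solves for that input.

A receiver with $rk$ outputs is said to have *load* $r$. Logarithms are natural. Put $L(t)=-\log(1-t)$ and

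$$s(r,P)=\inf\{t\in[0,1): r\mathcal P'(t)<L(t)\}\wedge1 .$$

If $r\mathcal P'>L$ on $[0,s(r,P))$, the decoded fraction converges to $s(r,P)$ as $k\to\infty$ [4]. An arbitrarily small addition of degree-one outputs removes this proviso [3, Lemma 1]. As in [3], we therefore take $s(r,P)$ to be the performance of $P$.

The limiting soliton distribution has generating function

$$\mathcal I(t)=\sum_{d\ge2}\frac{t^d}{d(d-1)}=t+(1-t)\log(1-t).$$

Note that $\mathcal I'=L$, $\mathcal I(1)=1$ and $\mathcal I(t)\ge t^2/2$.

## III. PROBLEM STATEMENT: EARLY RECOVERY AT SMALL OVERHEAD

We say that $P$ has *overhead* $\epsilon$ if $s(1+\epsilon,P)=1$. For $0<r<1$, we wish to find

$$Z(r,\epsilon)=\sup\{s(r,P): P\text{ has overhead }\epsilon\}.$$

The following notation is used throughout:

$$\eta=\frac{1+\epsilon-r}{r},\qquad \theta=\frac{\epsilon}{\eta},\qquad \Lambda=\log\frac1\epsilon,\qquad m=\Big\lfloor\frac\Lambda\pi\Big\rfloor,\qquad \delta=\frac{\log\Lambda}{\Lambda}.$$

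Note that $0<\theta<1$. It is convenient to describe $P$ by its *slack* $g=(1+\epsilon)\mathcal P'-L$.

*Lemma 1:* A real power series $g(t)=\sum_j g_jt^j$, convergent for $|t|<1$, is the slack of a distribution $P$ with overhead $\epsilon$ if and only if

$$g\ge0\ \text{ on }[0,1),\qquad g_j\ge-\frac1j\ \text{ for }j\ge1,\qquad \int_0^1g=\epsilon. \tag{1}$$

In that case, $s(r,P)\ge z$ if and only if $g\ge\eta L$ on $[0,z)$.

*Proof:* The first condition says that $s(1+\epsilon,P)=1$. The coefficients of $g+L$ are $g_0=g(0)$ and $g_j+1/j$, and $\int_0^1L=1$. So the remaining conditions say that $P$ is nonnegative and has total mass one. The last assertion is a rearrangement of $r\mathcal P'\ge L$. ■

In constructions it suffices to have $\int_0^1 g\le\epsilon$, since a positive constant can be added to $g$.

The choice $g\equiv\epsilon$ gives an inner bound on $Z$, and integrating $g\ge\eta L$ gives an outer bound:

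$$1-e^{-\theta}\ \le\ Z\ \le\ \mathcal I^{-1}(\theta)\ \le\ \sqrt{2\theta}. \tag{2}$$

These are the two bounds mentioned in the introduction. To meet the outer bound, all of the slack would have to lie in $[0,Z]$. The question is how much concentration the coefficient constraints in (1) permit.

## IV. RESULTS

**LT codes.** We will show that, near the origin, a slack behaves like a nonnegative polynomial of degree $\frac2\pi\log\frac1\epsilon$. Let $\Pi_m$ be the set of polynomials of degree at most $2m$ that are nonnegative on $[0,1]$. For $0<z\le1$ define

$$M_m(z)=\min\Big\{\int_0^1p\ :\ p\in\Pi_m,\ \ p(x)\ge x\text{ on }[0,z]\Big\}.$$

*Theorem 1:* Let $\epsilon\to0$, with $r\in(0,1)$ allowed to depend on $\epsilon$, and write $Z=Z(r,\epsilon)$.

(a) If $\theta\Lambda^4\to0$, then $Z\sim\theta\Lambda^2/\pi^2$. For fixed $r$,

$$Z=(1+O(\delta))\ \frac{r}{1-r}\ \frac{\epsilon\log^2(1/\epsilon)}{\pi^2}.$$

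(b) If $\theta\Lambda^4\to\infty$, then $\mathcal I(Z)\sim\theta$.

(c) Whenever $\theta\to0$, including the transition between (a) and (b),

$$M_m(Z)=\big(1+O(\delta+\sqrt\theta)\big)\,\theta .$$

We first evaluate $M_m$, using classical tools. The Gauss–Radau rule has nodes $0=x_0<x_1<\dots<x_m<1$ and positive weights $\omega_l$, with $\omega_0=(m+1)^{-2}$. It satisfies $\int_0^1p=\sum_l\omega_lp(x_l)$ whenever $\deg p\le2m$.

Hence $p(0)\le(m+1)^2\int_0^1p$ for $p\in\Pi_m$. Equality holds for the polynomial $p_0\in\Pi_m$ that has double zeros at $x_1,\dots,x_m$ and integral one. Applying this endpoint bound at $x$ on each of $[0,x]$ and $[x,1]$, and adding, gives

$$\max_{[0,1]}p\le(m+1)^2\int_0^1p\qquad\text{for }p\in\Pi_m. \tag{3}$$

In particular, the minimum defining $M_m$ is attained.

*Lemma 2:* The function $M_m$ has the following properties.

(i) $M_m(z)$ is nondecreasing and $M_m(z)/z^2$ is nonincreasing. In particular, $M_m$ is continuous.

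(ii) $(1-8m^2z)(m+1)^2M_m(z)\le z\le(m+1)^2M_m(z)$.

(iii) $M_m(x_j)=\sum_{l\le j}\omega_lx_l$ for $1\le j\le m$.

(iv) $z^2/2\le M_m(z)\le\frac12(\sqrt z+C/m)^4$, for an absolute constant $C$.

*Proof:* If $p$ is feasible for $z$ and $z\le c\le1$, then $p(cx)/c$ is feasible for $z/c$ and has integral at most $c^{-2}\int_0^1p$. This gives (i).

The second inequality in (ii) follows from (3). For the first, Markov's inequality $\max|p_0'|\le8m^2\max|p_0|$ gives $p_0(x)\ge(m+1)^2(1-8m^2x)$. If $8m^2z<1$, the polynomial $zp_0/((m+1)^2(1-8m^2z))$ is therefore feasible. Otherwise there is nothing to prove.

The Markov–Stieltjes construction [15, §3.411] gives polynomials $U_j,V_j$ of degree at most $2m-2$ with

$$U_j\ge \mathbf 1_{(-\infty,x_j]},\qquad V_j\le\mathbf 1_{(-\infty,x_j)},$$

and with equality at $x_1,\dots,x_m$. The quadrature rule gives the lower bound in (iii), and shows that $xU_j(x)$ attains it.

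Put $x_{m+1}=1$. For $j<m$ the rule also gives $M_m(x_j)=\int_0^1xV_{j+1}(x)\,dx\le x_{j+1}^2/2$. For every $z$, the choice $p(x)=x$ gives $M_m(z)\le x_{m+1}^2/2$. The interior nodes are zeros of a Jacobi polynomial, so $\sqrt{x_{l+1}}-\sqrt{x_l}=O(1/m)$ uniformly in $0\le l\le m$ [15, Theorem 8.9.1]. Monotonicity now gives the upper bound in (iv). The lower bound is immediate. ■

The next two lemmas pass between slacks and polynomials. Both use the substitution

$$t=\tanh^2u,$$

which maps the strip $|\operatorname{Im}u|<\pi/4$ onto the unit disc. The width of this strip is the source of the constant $\pi$ in Theorem 1. We have

$$1-t=\frac1{\cosh^2u},\qquad 1-|t|=\frac{\cos(2\operatorname{Im}u)}{|\cosh u|^2}, \tag{4}$$

and, for real $u\ge0$,

$$2u(1-t)^2\le\frac{dt}{du}\le2u. \tag{5}$$

*Lemma 3:* Let $\epsilon$ be small and $\kappa=1+2\delta$. For every $g$ satisfying (1), there is a $p\in\Pi_m$ with $\int_0^1p\le(1+O(\delta))\epsilon$ and

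$$p(\sin^2\kappa u)\ge(1-t)^2g(t)\qquad\text{for all real }u.$$

The implied constant is absolute.

*Proof:* Since $d|t|^{d-1}\le1/(1-|t|)$, we have

$$|g(t)|\le(1+\epsilon)\mathcal P'(|t|)+L(|t|)\le\frac3{1-|t|}.$$

The function $G(u)=(1-t)^2g(t)$ is even, analytic in the strip, and nonnegative on the real line. In the strip $|\cosh u|^2\ge\frac12\cosh(2\operatorname{Re}u)$, so (4) gives

$$|G(u)|\le\frac{6}{\cos(2\operatorname{Im}u)\,\cosh(2\operatorname{Re}u)}.$$

Let $\widehat G(\xi)=\int_{\mathbb R} G(u)e^{-\mathrm i\xi u}du$ and $c=\pi/4-1/\Lambda$. Moving the contour to $\operatorname{Im}u=\pm c$, where $\cos2c\ge1/\Lambda$, gives $|\widehat G(\xi)|\le3\pi\Lambda e^{-c|\xi|}$. By Poisson summation,

$$F(u):=\sum_{l\in\mathbb Z}G\Big(u+\frac{l\pi}\kappa\Big)=\frac\kappa\pi\sum_{j\in\mathbb Z}\widehat G(2\kappa j)\cos(2\kappa ju).$$

We have $4\kappa cm=\Lambda+2\log\Lambda-O(1)$. So the sum of the terms with $|j|>2m$ is bounded in absolute value by a constant

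$$\tau=O(\Lambda e^{-4\kappa cm})=O(\epsilon/\Lambda).$$

The remaining terms form a polynomial of degree at most $2m$ in $\sin^2\kappa u$. Let $p$ be this polynomial plus $\tau$. Then

$$0\le G(u)\le F(u)\le p(\sin^2\kappa u)\le F(u)+2\tau .$$

Substituting $x=\sin^2\kappa u$, unfolding the sum that defines $F$, and using (5), we get

$$\int_0^1p\ \le\ 2\tau+\int_0^\infty G(u)\,\kappa|\sin2\kappa u|\,du\ \le\ 2\tau+\kappa^2\int_0^\infty2uG(u)\,du\ \le\ 2\tau+\kappa^2\epsilon .$$

This proves the lemma. ■

*Lemma 4:* Let $\epsilon$ be small and $\kappa=1-5\delta$. If $p\in\Pi_m$ and $\int_0^1p\le\kappa^2\epsilon$, then

$$g(t)=(1-t)^2B(u),\qquad B(u)=\Big(\frac{\sin2\kappa u}{2\kappa u}\Big)^4p(\sin^2\kappa u), \tag{6}$$

satisfies the first two conditions in (1), and $\int_0^1g\le\epsilon$.

*Proof:* The function $B$ is even and entire, and $u^2=\operatorname{artanh}^2\sqrt t$ is analytic for $|t|<1$. So $g$ is analytic in the unit disc. It is clearly nonnegative on $[0,1)$.

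To bound the integral we use (5), put $v=2\kappa u$, and fold the half line onto $[0,\pi]$:

$$\begin{aligned}\int_0^1g&\le\frac1{2\kappa^2}\int_0^\infty\frac{\sin^2v}{v^2}\,|\sin v|\,p\big(\sin^2\tfrac v2\big)\,dv\\&=\frac1{2\kappa^2}\int_0^\pi\sum_{l\in\mathbb Z}\frac{\sin^2v}{(v+2\pi l)^2}\,\sin v\ p\big(\sin^2\tfrac v2\big)\,dv\ \le\ \frac1{\kappa^2}\int_0^1p\ \le\ \epsilon .\end{aligned}$$

Here we used $|\sin v|\le|v|$ and the identity $\sum_l\sin^2v/(v+\pi l)^2=1$.

It remains to bound the coefficients. The function $B$ has exponential type at most $\sigma=(4m+8)\kappa$, and by (3) it is bounded on the real line by $(m+1)^2\epsilon$. Bernstein's inequalities [16, Theorems 6.2.4 and 11.1.2] then give

$$|B^{(l)}(u)|\le\sigma^l(m+1)^2\epsilon\,e^{\sigma|\operatorname{Im}u|}\qquad\text{for }l\ge0.$$

Put $K=(m+1)^2\epsilon\, e^{\sigma\pi/4}$. In the strip we have $|B|\le K$ and, since $B'(0)=0$, also $|B'(u)|\le\sigma^2K|u|$. Now

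$$g'(t)=-2(1-t)B(u)+\frac{(1-t)u}{\tanh u}\cdot\frac{B'(u)}{2u}.$$

The factor $(1-t)u/\tanh u=(1-t)\sum_{j\ge0}t^j/(2j+1)$ has Taylor coefficients whose absolute values sum to 2. Since $\sigma\pi/4\le\kappa\Lambda+2\pi$, it follows that

$$|g'(t)|\le(4+\sigma^2)K=O(\Lambda^4\epsilon\,e^{\kappa\Lambda})=O(1/\Lambda)$$

throughout the disc. For small $\epsilon$ this is at most 1, and Cauchy's estimate gives $|jg_j|\le1$. ■

*Proof of Theorem 1:* We begin with (c). Put $\gamma=\delta+\sqrt\theta$. For $0<t\le\sqrt{2\theta}$ and either value of $\kappa$, each of

$$\frac{\sin^2\kappa u}{t},\qquad\frac{L(t)}t,\qquad1-t,\qquad\frac{\sin2\kappa u}{2\kappa u}$$

is $1+O(\gamma)$.

Let $P$ have overhead $\epsilon$, with $z=s(r,P)>0$. By (2), $z\le\sqrt{2\theta}$. Lemmas 1 and 3 give a $p\in\Pi_m$ with $\int_0^1 p\le(1+O(\gamma))\epsilon$ and

$$p(x)\ge(1-O(\gamma))\,\eta x\qquad\text{for }0\le x\le(1-O(\gamma))z.$$

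Thus $M_m((1-O(\gamma))z)\le(1+O(\gamma))\theta$. Using Lemma 2(i) and taking the supremum over $P$, we get $M_m(Z)\le(1+O(\gamma))\theta$.

Conversely, let $C'$ be a large constant and choose $z$ with $M_m(z)=(1-C'\gamma)\theta$. By Lemma 2, such a $z$ exists and is at most $\sqrt{2\theta}$. Scale a minimizing polynomial to have integral $\kappa^2\epsilon$, and apply Lemma 4. For $0\le t\le(1-O(\gamma))z$, the resulting function satisfies

$$g(t)\ge\frac{1-O(\gamma)}{1-C'\gamma}\,\eta L(t).$$

The implied constants here do not depend on $C'$, so for large $C'$ the right side is at least $\eta L(t)$. Hence $Z\ge(1-O(\gamma))z$, and Lemma 2(i) gives $M_m(Z)\ge(1-O(\gamma))\theta$. This proves (c).

If $\theta\Lambda^4\to0$, then (c) and Lemma 2(ii) give $m^2Z=O(\theta\Lambda^4)$. Applying them again gives

$$Z=\big(1+O(\gamma+\theta\Lambda^4)\big)(m+1)^2\theta,$$

which is (a).

For (b), we already have $\mathcal I(Z)\le\theta$ from (2). By passing to subsequences we may assume that $\theta\to\theta_0$. If $\theta_0=0$, then (c) and Lemma 2(iv) give $Z\ge(1-o(1))\sqrt{2\theta}$, as required.

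If $\theta_0>0$, fix $z$ with $\mathcal I(z)<\theta_0$. By the Weierstrass theorem there is a polynomial $q\ge L\mathbf 1_{[0,z]}$ on $[0,1]$ with $\int_0^1q<\theta_0$. Since $\eta=\epsilon/\theta\to0$, the function $g=\eta q$ eventually satisfies the coefficient constraints and has integral at most $\epsilon$. So eventually $Z\ge z$. ■

*Remark:* Since $P(1)=g(0)/(1+\epsilon)$, evaluating Lemmas 3 and 4 at $u=0$ shows that the largest fraction of *uncoded* outputs compatible with overhead $\epsilon$ is $(1+O(\delta))\,\epsilon\log^2(1/\epsilon)/\pi^2$. It is attained by (6) with $p=\kappa^2\epsilon\,p_0$.

**Two classes of inputs.** An LT decoder must cross the whole interval $[0,1]$, and an analytic slack that is small along most of this interval cannot be much larger at its start. With two classes the decoder moves in a square. We can then place the slack at the starting corner and make it nearly vanish along a curve that avoids this corner.

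Let the classes contain fractions $\rho$ and $1-\rho$ of the inputs. With probability $P(i,j)$, an output is the XOR of $i$ uniformly chosen inputs from the first class and $j$ from the second. (If a class is too small, a dummy symbol is sent.) Let $\mathcal P(x,y)=\sum P(i,j)x^iy^j$. The decoder is unchanged.

At load $r$, consider the increasing iteration

$$x\leftarrow1-\exp\Big(-\frac{r\,\partial_x\mathcal P(x,y)}{\rho}\Big),\qquad y\leftarrow1-\exp\Big(-\frac{r\,\partial_y\mathcal P(x,y)}{1-\rho}\Big), \tag{7}$$

started at $(0,0)$, and let $(x_*,y_*)$ be its limit. As $k\to\infty$, the expected decoded fraction is at least $\rho x_*+(1-\rho)y_*-o(1)$.

This is the standard tree analysis [14]. For bounded degrees, the neighborhood of an input to any fixed depth converges to a Poisson tree. A first-class input lies in a Poisson number of outputs of type $(i,j)$, with mean $r\,iP(i,j)/\rho$, and each releases it with probability $x^{i-1}y^j$. This gives (7) for any fixed number of rounds. For unbounded degrees, we discard the outputs above a cutoff, which can only hurt, and then let the cutoff grow.

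*Theorem 2:* Fix $r\in(0,1)$. For every sufficiently small $\epsilon$ there is a two-class code whose expected decoded fraction, as $k\to\infty$, tends to 1 at load $1+\epsilon$ and is at least $0.47\,r\sqrt{\epsilon/(1-r)}$ at load $r$.

*Proof:* Put

$$\beta=1-r,\qquad\rho=\frac1{1+6\beta},\qquad a=\sqrt{\frac{2(\epsilon-\epsilon^2)}{\rho\beta}},\qquad\zeta(y)=a+(1-a)y^2,$$

with $\epsilon$ small enough that $a<1$. Define $P$ by

$$(1+\epsilon)\mathcal P(x,y)=\rho\,\mathcal I(x)+(1-\rho)\,\mathcal I(y)+\frac{\rho\beta}2\Big[a^2-(x-\zeta(y))^2\Big]+\epsilon^2\big(\rho x+(1-\rho)y\big). \tag{8}$$

We first check that this is a distribution. The right side vanishes at $(0,0)$ and equals $1+\rho\beta a^2/2+\epsilon^2=1+\epsilon$ at $(1,1)$. The bracket contributes negatively only to $x^2$, $y^2$ and $y^4$. Since $1-\rho=6\rho\beta$, the total coefficients of these three monomials are

$$\frac{\rho(1-\beta)}2,\qquad\rho\beta\big(3-a(1-a)\big),\qquad\frac{\rho\beta}2\big(1-(1-a)^2\big),$$

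and all are nonnegative.

At load $1+\epsilon$, one step of (7) multiplies $1-x$ and $1-y$ respectively by

$$\exp\big(\beta(x-\zeta(y))-\epsilon^2\big)\qquad\text{and}\qquad\exp\big(-\tfrac16(x-\zeta(y))\,\zeta'(y)-\epsilon^2\big).$$

Both factors are continuous on the closed unit square. If $x_*<\zeta(y_*)$, then $x_*<1$ and the first factor is less than 1, which is impossible at a fixed point. So $x_*\ge\zeta(y_*)$. The second factor is then less than 1, which forces $y_*=1$. Hence $x_*\ge\zeta(1)=1$.

At load $r$, either $x_*=1$ or the first fixed point equation gives

$$\eta L(x_*)=\beta(\zeta(y_*)-x_*)+\epsilon^2\ge\beta(a-x_*).$$

Since $x\le L(x)\le x/(1-x)$, in both cases $x_*\ge\beta a/(\eta+\beta+\beta a)$. As $\epsilon\to0$ we therefore have

$$\rho x_*\ge(1-o(1))\,\frac r{1+r}\sqrt{\frac{2\epsilon}{(1-r)(7-6r)}} .$$

The maximum of $(1+r)^2(7-6r)$ on $[0,1]$ is $2197/243$, attained at $r=4/9$. Since $\sqrt{486/2197}>0.47$, the theorem follows. ■

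Note that, apart from normalization, (8) differs from a pair of soliton distributions only in degrees one to four.

**Arbitrary codes.** We now show that more classes, a precode, nonlinear outputs or a better decoder cannot improve the order $\sqrt\epsilon$.

Let the inputs $X_1,\dots,X_k$ be independent and uniform on a finite alphabet $\mathcal X$. The outputs are $Y_j=f_j(X)$, where $f_1,f_2,\dots$ are i.i.d. random functions from $\mathcal X^k$ to $\mathcal X$, independent of $X$ and known to the receiver. Given these functions, a set of outputs *recovers* input $i$ if $X_i$ is a function of those outputs. For linear codes this is recovery by Gaussian elimination. Let $z_n$ be the expected fraction of inputs recovered by $n$ outputs.

*Theorem 3:* For any such code and any $1\le n<N$,

$$z_n\le\frac n{N-n}\big(\sqrt{2w}+w\big),\qquad\text{where }w=\frac Nk-z_N .$$

In particular, if $n/k\to r<1$, $N/k\to1+\epsilon$ and $z_N\to1$, then

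$$\limsup z_n\le\frac{r}{1+\epsilon-r}\big(\sqrt{2\epsilon}+\epsilon\big).$$

The idea is as follows. If the first $n$ outputs carry little redundancy, the last of them must supply its share of the information about the recovered inputs. Each later output would have done equally well in its place. These contributions are sampled independently, so they collide, and every collision uses up overhead.

*Proof:* Entropies are computed for fixed functions, in units of $\log|\mathcal X|$, and $\mathbb E$ averages over the functions. Put

$$h_j=\mathbb E\,H(Y_{[j]}),\qquad\Delta=h_n-h_{n-1},\qquad D=h_n-n\Delta,\qquad\mu=\frac{N-n}n .$$

Here $D$ is the expected dual total correlation of Han [17]. It is nonnegative, because the chain rule gives $\sum_{j\le n}H(Y_j\mid Y_{[n]\setminus j})\le H(Y_{[n]})$.

Let $A=[n-1]$. For $j\ge n$, let $S_j$ be the set of inputs recovered by $(Y_A,Y_j)$. Since $X_{S_n}$ is a function of $Y_{[n]}$,

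$$\begin{aligned}\sum_{j\le n}H(X_{S_n}\mid Y_{[n]\setminus j})&=\sum_{j\le n}\Big[H(Y_j\mid Y_{[n]\setminus j})-H(Y_j\mid Y_{[n]\setminus j},X_{S_n})\Big]\\&\ge\sum_{j\le n}H(Y_j\mid Y_{[n]\setminus j})-H(Y_{[n]}\mid X_{S_n}).\end{aligned}$$

The last entropy equals $H(Y_{[n]})-|S_n|$. Taking expectations and using symmetry, we obtain

$$n\,\mathbb E\,H(X_{S_n}\mid Y_A)\ge kz_n-D. \tag{9}$$

For $j\ge n$ define weights in $[0,1]$ by

$$b_j(i)=\mathbf 1\{i\in S_j\}\ H\big(X_i\mid Y_A,X_{S_j\cap[i-1]}\big).$$

By the chain rule, $\sum_{i\in T}b_j(i)\le H(X_T\mid Y_A)$ for every $T\subseteq S_j$, with equality when $T=S_j$.

For $j>n$ take $T_j=S_j\cap(S_n\cup\dots\cup S_{j-1})$. Given $Y_A$, the inputs $X_{T_j}$ are determined by $Y_j$, and also by $Y_n,\dots,Y_{j-1}$. Therefore

$$H(Y_j\mid Y_A)-H(Y_j\mid Y_{[j-1]})\ \ge\ H(X_{T_j}\mid Y_A)\ \ge\ \sum_{i\in T_j}b_j(i). \tag{10}$$

Now condition on $f_1,\dots,f_{n-1}$. The pairs $(S_j,b_j)$, $j\ge n$, are then i.i.d. Let $\lambda_i$ be the conditional mean of $b_j(i)$. Each event $\{i\in S_l\}$ has conditional probability at least $\lambda_i$. So the right side of (10) has conditional mean at least $\sum_i\lambda_i(1-e^{-(j-n)\lambda_i})$.

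Let $\Phi(x)=\int_0^x(1-e^{-v})\,dv=x-1+e^{-x}$. For $x\ge0$ this function is convex, with $0\le\Phi'\le1$. Since the integrand is increasing,

$$\sum_{l=1}^{N-n}\lambda(1-e^{-l\lambda})\ge\Phi((N-n)\lambda).$$

Sum (10) over $n<j\le N$ and take expectations. By (9) and Jensen's inequality,

$$(N-n)\Delta-(h_N-h_n)\ \ge\ \mathbb E\sum_i\Phi\big((N-n)\lambda_i\big)\ \ge\ k\,\Phi\big(\mu(z_n-D/k)_+\big).$$

The left side equals $\frac Nnh_n-h_N-\mu D$. Since $h_n\le n$ and $h_N\ge kz_N$, it is at most $kw-\mu D$. Using $D\ge0$ and $\Phi'\le1$, we conclude that

$$w\ \ge\ \frac{\mu D}k+\Phi\big(\mu(z_n-D/k)_+\big)\ \ge\ \Phi(\mu z_n).$$

Finally, $e^{-v-v^2/2}\ge1-v$ for $v\ge0$. With $v=\sqrt{2w}$, this says that $\Phi(\sqrt{2w}+w)\ge w$. Hence $\mu z_n\le\sqrt{2w}+w$. ■

## V. DISCUSSION

The fragility observed in [3] has two separate causes. The first is the independent generation of outputs. Setting $\epsilon=0$ in Theorem 3 shows that every capacity achieving code of this kind recovers a vanishing fraction at every fixed load below 1.

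The second is the use of a single degree distribution with the iterative decoder, and it can be avoided. To deliver a small fraction $z$ at a fixed load $r<1$, an LT code needs overhead of order $z/\log^2(1/z)$. The code (8) needs only order $z^2$, and Theorem 3 shows that this order is optimal.

Theorem 1 also locates the point at which LT codes begin to meet the outer bound (2). This happens when $1-r$ falls below order $\epsilon\log^4(1/\epsilon)$. By part (b), the earliest load at which an LT code of overhead $\epsilon$ can deliver a fixed fraction $z\in(0,1)$ is

$$1-\Big(\frac1{\mathcal I(z)}-1+o(1)\Big)\epsilon .$$

Theorems 1 and 2 are asymptotic and the error $\delta$ decays slowly, so they should not be read as numerical predictions at moderate overheads. Theorem 3 holds at every block length. It does not cover decoders that output guesses, or nonlinear recovery that succeeds only for some values of the data.

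The bounds in Theorems 2 and 3 agree in their dependence on $\epsilon$, but differ by a factor of order $(1-r)^{-1/2}$. We do not know the optimal coefficient of $\sqrt\epsilon$ for arbitrary codes.

## REFERENCES

[1] M. Luby, "LT codes," in *Proc. IEEE FOCS*, 2002.

[2] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] S. Sanghavi, "Intermediate performance of rateless codes," arXiv:cs/0612075, 2006.

[4] R. W. R. Darling and J. R. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, vol. 15, 2005.

[5] Y. Li and E. Soljanin, "Rateless codes for single-server streaming to diverse users," arXiv:0912.5055, 2009.

[6] A. Talari and N. Rahnavard, "On the intermediate symbol recovery rate of rateless codes," *IEEE Trans. Commun.*, vol. 60, 2012.

[7] O. Etesami and A. Shokrollahi, "Raptor codes on binary memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

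[8] C. Hofmeister, R. Bitar and E. Yaakobi, "Random access expectation in DNA data storage: Asymptotic analysis through fountain codes," arXiv:2605.10919, 2026.

[9] D. Bar-Lev, O. Elishco and R. Gabrys, "A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding," arXiv:2610.38446, 2026.

[10] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[11] E. Ahmed and A. B. Wagner, "Erasure multiple descriptions," arXiv:1002.2971, 2010.

[12] N. Rahnavard, B. N. Vellambi and F. Fekri, "Rateless codes with unequal error protection property," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[13] V. Aref and R. L. Urbanke, "Universal rateless codes from coupled LT codes," arXiv:1108.0535, 2011.

[14] M. Luby, M. Mitzenmacher and A. Shokrollahi, "Analysis of random processes via And-Or tree evaluation," in *Proc. ACM-SIAM SODA*, 1998.

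[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[16] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.
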